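# When Does Correlation Decay Help a Diffusion Transformer? A Quasi-Analytic Threshold for Gaussian Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion transformers are believed to learn long sequences efficiently because distant frames are weakly correlated. Fu et al. (2024) proved guarantees of this kind for Gaussian processes whose correlation at lag $k$ is at most $\exp(-k^\nu/\ell)$. We determine how far such guarantees can be improved, at every early-stopping time. For centered data under their hypotheses, the minimax total variation error from $n$ sequences of $N$ frames in $\mathbb R^d$ has order $\sqrt{(d^2+\min\{N,(\ell\log (nNd))^{1/\nu}\})/n}$. If only the decay is assumed and early stopping is removed, a sharp threshold appears. Under the bound $\exp(-\omega(k)/\ell)$, polylogarithmically many sequences suffice when $\sum_k\omega(k)/k^2$ diverges. When it converges and $\ell$ exceeds a constant, $\Theta(N)$ sequences are needed, as many as with no decay at all. For $\omega(k)=k^\nu$, the dependence on the bandwidth changes from $\ell^{1/\nu}$ to $\ell^{1/(\nu-1)}$ if $1<\nu\le2$, and to $e^{(\pi^2/2+o(1))\ell}$ if $\nu=1$. The same quantities determine how many attention patterns are needed to represent the score.

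## 1 Introduction

Diffusion transformers (Peebles and Xie, 2023) are a standard tool for generating video and other sequential data. Fu et al. (2024) gave a statistical theory for them on Gaussian process data with covariance $\Gamma\otimes\Sigma$. Their temporal correlations are bounded by $\exp(-k^\nu/\ell)$ with $\nu\in[1,2]$. They bound the total variation error, relative to the data distribution at an early-stopping time $t_0$, by

$$\widetilde O\Big(\sqrt{\ell^{1/\nu}\kappa_{t_0}^2Nd^3/n}\Big),\tag{1}$$

where $\kappa_{t_0}$ is a condition number. The proof discards correlations beyond a lag of about $\ell^{1/\nu}$ and spends four attention heads on each remaining lag.

Total variation, however, measures covariance errors in relative terms. A tiny correlation matters if the covariance has equally tiny eigenvalues. Early stopping hides such eigenvalues, and it is not obvious whether decay alone limits their effect. This leads to two questions.

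> *What is the best bound that could replace (1)?*
>
> *How fast must correlations decay to reduce the sample complexity without the help of early stopping?*

We answer both with matching upper and lower bounds. The table gives the order of the number of sequences needed for a small fixed error when $d=1$ and $t_0=0$. In the first two rows, $\ell$ is a fixed large constant.

| Bound on the correlation at lag $k$ | Sequences needed |
|---|---|
| $\exp(-k^\nu/\ell)$ with $\nu<1$, or $\exp(-k/(\ell\log^2(e+k)))$ | $N$ |
| $\exp(-k/(\ell\log(e+k)))$ | $\log N\,\log\log N$ |
| $\exp(-k/\ell)$ | $\min\{N,\ \ell\log N+e^{(\pi^2/2+o(1))\ell}\}$ |
| $\exp(-k^\nu/\ell)$ with $1<\nu\le2$ | $\min\{N,\ (\ell\log N)^{1/\nu}+\ell^{1/(\nu-1)}\}$ |

**Contributions.**

- We approximate ill-conditioned covariances by banded matrices in relative error (Proposition 1). The bandwidth is optimal, even among arbitrary fixed attention patterns (Theorem 1).
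- We find the minimax rate, with no logarithmic loss, for all $n,N,d$ and $t_0$ (Theorem 2). The only slack is the $o(1)$ in the exponent at $\nu=1$. The lower bounds hold for every architecture, training method and sampler.
- We show that the classical Denjoy–Carleman condition separates polylogarithmic from linear sample complexity. The endpoint $\nu=1$ of the range studied by Fu et al. is therefore a phase boundary.

**Related Works.** The closest results are (1) and its extension to imputation by Ye and Chen (2025). Both are upper bounds, polynomial in the sequence length and in condition numbers. An unstructured Gaussian needs a number of samples quadratic in its dimension (Ashtiani et al., 2020). Toeplitz covariance estimation has been studied in operator norm (Cai et al., 2013; Eldar et al., 2020), and spectral density estimation under a positive lower bound on the density (Golubev et al., 2010). Small eigenvalues play no role in either setting. We know of no earlier result linking quasi-analyticity to the sample complexity of this model.

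Several of our tools are classical. Matching the zeros of a spectral density to approximate it in relative error comes from band-Toeplitz preconditioning (Chan, 1991; Chan and Tang, 1994; Serra, 1997). We add a degree bound that is uniform over a whole decay class. We also use the Remez inequality of Nazarov et al. (2004), the products of Ingham (1934), and the net estimators of Le Cam (1973) and Birgé (1983). Borichev et al. (2019) study the effect of deep spectral zeros on prediction with a known covariance.

**Notation.** For $A\succ0$, let $\|X\|_A=\|A^{-1/2}XA^{-1/2}\|_{\rm F}$. A $2\pi$-periodic function $f$ has Fourier coefficients $\hat f_k$, norm $\|f\|_2^2=\sum_k|\hat f_k|^2$, and Toeplitz matrix $T_N(f)=(\hat f_{i-j})_{i,j\le N}$. Recall that

$$x^\top T_N(f)x=\frac1{2\pi}\int_0^{2\pi} f(\theta)\Big|\sum_jx_je^{ij\theta}\Big|^2d\theta.\tag{2}$$

A matrix has bandwidth $J$ if its entries vanish for $|i-j|>J$. We write $\operatorname{sinc}x=(\sin x)/x$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is specified in Section 2.

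## 2 Gaussian Process Data and Decay Classes

**Data.** We observe $n$ independent draws from $P_0=\mathsf N(0,\Gamma\otimes\Sigma)$. The temporal covariance $\Gamma$ is an $N\times N$ Toeplitz matrix, and $\frac12I_d\preceq\Sigma\preceq2I_d$. We take the mean to be zero to isolate the dependencies. Fu et al. instead assume that a small network computes it.

**Diffusion process.** At time $t$, the forward process has law
$$P_t=\mathsf N\big(0,\ e^{-t}\,\Gamma\otimes\Sigma+(1-e^{-t})I\big),$$
with density $p_t$. We fix $t_0\in[0,1/2]$ and put $s=e^{t_0}-1\in[t_0,2t_0]$. Up to a known scaling, $P_{t_0}$ is $\mathsf N(0,\Gamma\otimes\Sigma+sI)$.

**Decay classes.** A *profile* is a continuous function $\omega$ on $[0,\infty)$ such that $\omega(x)/x^a$ is positive and nondecreasing on $(0,\infty)$ for some $a>0$. It follows that

$$\omega^{-1}(bu)\le b^{1/a}\omega^{-1}(u)\qquad(b\ge1).\tag{3}$$

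Examples are $x^\nu$, $x/\log(e+x)$ and $x/\log^2(e+x)$. Put
$$w_k=e^{-\omega(|k|)/\ell},\qquad \mathcal I(\omega)=\int_1^\infty\frac{\omega(x)}{x^2}\,dx.$$
The class $\mathcal G(\omega,\ell)$ consists of the matrices $T_N(f)$ with $f\ge0$ even, $\hat f_0=1$ and $|\hat f_k|\le w_k$ for all $k$. These are the covariances of $N$ frames of a stationary sequence whose correlations are bounded by $w$.

We also consider the class $\mathcal A(\nu,\ell)$ given by Assumption 1 of Fu et al., with their constant $c$ scaled to one. Here $\nu\in[1,2]$ and
$$\Gamma_{ij}=\exp(-\|e_i-e_j\|^\nu/\ell),\qquad \|e_i-e_j\|=\varphi(|i-j|)\ge|i-j|,$$
where $\varphi$ is increasing and the $e_i$ have a common norm in a Euclidean space of any dimension. Their theorems assume $\ell\le1$. We treat $\varphi$ as unknown, since their network uses the embedding only to read off lags and stores the correlations in trainable weights.

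**Effective memory.** Let $L=\log(enNd)$. For $\Lambda\in[0,\infty]$, define

$$K(\Lambda)=\min\Big\{N,\ \omega^{-1}\Big(\ell\,\big[L+\min\{\Lambda,\log(1/t_0)\}\big]\Big)\Big\},\tag{4}$$

with $\log(1/0)=\omega^{-1}(\infty)=\infty$. Informally, $e^{-\Lambda}$ is how small a spectral density in the class can be on an arc. Our results cover the following five cases. Constants depend only on the last column.

| Case | Class | $\Lambda_-,\ \Lambda_+$ | Constants |
|---|---|---|---|
| (a) | $\mathcal G(\omega,\ell)$, $\mathcal I(\omega)=\infty$, $\ell>0$ | both $0$ | $\omega,\ell$ |
| (b) | $\mathcal G(\omega,\ell)$, $\mathcal I(\omega)<\infty$, $\ell\ge\ell_0(\omega)$ | both $\infty$ | $\omega$ |
| (c) | $\mathcal G(x^\nu,\ell)$, $1<\nu\le2$, $\ell\ge1$ | both $\ell^{1/(\nu-1)}$ | $\nu$ |
| (d) | $\mathcal G(x,\ell)$, $\ell\ge1$ | $e^{b_-\ell},\ e^{b_+\ell}$ | $b_-,b_+$ |
| (e) | $\mathcal A(\nu,\ell)$, $\ell\le1$, with $\omega=x^\nu$ | both $0$ | $\nu$ |

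In case (d), the numbers $0<b_-<\pi^2/2<b_+$ are arbitrary. Cases (c) and (d) make explicit the dependence on $\ell$ that case (a) hides.

## 3 Represent the Covariance by a Banded Matrix

### 3.1 When Truncation Suffices

Discarding small correlations is harmless if $\lambda_{\min}(\Gamma)$ is at least polynomially small in $N$.

**Lemma 1 (Smallest Eigenvalue).**

1. If $\mathcal I(\omega)=\infty$, there are $c,m>0$, depending on $\omega$ and $\ell$, such that $\lambda_{\min}(\Gamma)\ge cN^{-m}$ for all $N$ and all $\Gamma\in\mathcal G(\omega,\ell)$.
2. If $\Gamma\in\mathcal A(\nu,\ell)$, and $\nu<2$ or $\ell\le1$, then the eigenvalues of $\Gamma$ lie in $[c_\nu/(1+\ell),\ 1+2\ell^{1/\nu}]$.

The proof is in Appendix A.1. For $\nu<2$, part 2 bounds the condition number by $O((1+\ell)^{1+1/\nu})$ at every finite $N$. It also shows that the radial form in $\mathcal A(\nu,\ell)$ is a conditioning assumption as well as a decay assumption.

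### 3.2 Relative Approximation of the Spectral Density

The exponent $m$ in Lemma 1 can be very large, and truncation pays for $m\log N$. To obtain the right dependence on $\ell$, we divide out the zeros of the spectral density before truncating.

**Lemma 2 (Relative Approximation).** Let $0<Y\le1$ and $y\ge Y$. Let $f\ge0$ be even with $\hat f_0=1$, and suppose that $\sum_k|\hat f_k|e^{|k|v}\le e^{G(v)}$ for $v\in\{Y,y\}$. Put $Z=G(Y)e^{\pi^2/(2Y)}$. For every $\epsilon\in(0,1)$, there is a cosine polynomial $g$ with $|g-f|\le\epsilon f$ and
$$\deg g\le\frac{\log(1/\epsilon)+G(y)}{y}+8(Z+1)\frac{\log(6/Y)}{Y}.$$

The proof is in Appendix A.2. The lemma needs no lower bound on $f$. Combining the two lemmas gives our approximation result, proved in Appendix A.3.

**Proposition 1 (Banded Surrogate).** In each case there is $J\lesssim1+K(\Lambda_+)$ with the following property. For every $\Gamma$ in the class, there is a symmetric Toeplitz matrix $\bar\Gamma\succ0$ of bandwidth $J$ such that, for every admissible $\Sigma$,
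$$\|(\bar\Gamma-\Gamma)\otimes\Sigma\|_{\Gamma\otimes\Sigma+sI}\le\frac1{10\sqrt n}.$$

## 4 Limits of Score Approximation

We now show that Proposition 1 cannot be improved. The first step is a process that obeys the decay bound with room to spare and has almost no power on an arc of frequencies.

**Lemma 3 (Deep Spectral Gap).** In cases (b)–(d), there are constants $\eta,c_0\in(0,1/2]$ and $\ell_0$ such that, for $\ell\ge\ell_0$, some even function $f$ with $\hat f_0=1$ satisfies
$$0\le f\le\pi/\eta,\qquad |\hat f_k|\le(1-c_0)w_k\ \ (k\ne0),\qquad f(\theta)\le e^{-c_0\Lambda_-}\ \ (|\theta-\pi|\le2\eta).$$

The proof is in Appendix B.1. Inside the gap, faint correlations at long lags change the spectral density by a large relative amount. This produces many independent directions that must all be learned.

**Proposition 2 (A Large Ball Inside the Class).** In each case there is $c\in(0,1/4]$ with the following property. If $K(\Lambda_-)\ge1/c$, there are a positive definite $\Gamma_*\succeq t_0I$ and a space $\mathcal W$ of symmetric Toeplitz matrices with $\dim\mathcal W\ge cK(\Lambda_-)$, such that $\Gamma_*+H$ belongs to the class whenever

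$$H\in\mathcal W,\qquad \sqrt d\,\|H\|_{\Gamma_*}\le c\min\{1,(Nd/n)^{1/4}\}.\tag{5}$$

The proof is in Appendix B.2.

**Counting attention patterns.** The transformer of Fu et al. multiplies by a surrogate covariance $\bar\Phi=\sum_{m=1}^MA_m\otimes V_m$. The attention patterns $A_m\in\mathbb R^{N\times N}$ are fixed, and the value matrices $V_m\in\mathbb R^{d\times d}$ depend on the process. Unrolled gradient descent then converges to
$$\bar{\mathbf s}_t(v)=-\big(e^{-t}\bar\Phi+(1-e^{-t})I\big)^{-1}v.$$
Let $M^*$ be the least $M$ for which some fixed patterns have the following property: for every admissible $(\Gamma,\Sigma)$, there are value matrices such that $\bar\Phi$ is symmetric positive definite and

$$\int_{t_0}^\infty\mathbb E_{P_t}\|\bar{\mathbf s}_t-\nabla\log p_t\|^2\,dt\le\frac1n.\tag{6}$$

**Theorem 1 (Optimal Number of Attention Patterns).** In each case, for all $n$ larger than a constant,
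$$1+K(\Lambda_-)\lesssim M^*\lesssim1+K(\Lambda_+).$$
The upper bound is attained by the patterns $\mathbf 1\{|i-j|=m\}$.

The proof is in Appendix B.3. Fu et al. use $O((\ell[L+\log(1/t_0)])^{1/\nu})$ patterns. Under their hypotheses, the term $\log(1/t_0)$ can be removed, and the remainder is optimal until it reaches $N$. Under decay alone, that term is necessary until it reaches $\Lambda$. Theorem 1 concerns constructions of this form only. Corollary 1 below covers arbitrary networks.

## 5 Sample Complexity

Define the minimax risk
$$\mathfrak R=\inf_{\hat P}\ \sup_{\Gamma,\Sigma}\ \mathbb E\,{\rm TV}(\hat P,P_{t_0}),$$
where $\hat P$ ranges over all estimators, possibly randomized, based on the $n$ clean sequences.

**Theorem 2 (Minimax Rate).** In each case, for all $n,N,d\ge1$ and $t_0\in[0,1/2]$,
$$\min\bigg\{1,\sqrt{\frac{d^2+K(\Lambda_-)}n}\bigg\}\ \lesssim\ \mathfrak R\ \lesssim\ \min\bigg\{1,\sqrt{\frac{d^2+K(\Lambda_+)}n}\bigg\}.$$

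The proof is in Appendix C. We discuss three consequences.

**The best replacement for (1).** In case (e), the product $\ell^{1/\nu}\kappa_{t_0}^2Nd^3$ becomes the sum $d^2+\min\{N,(\ell L)^{1/\nu}\}$. Spatial and temporal complexities add. For long sequences, the length enters through $(\log N)^{1/\nu}$, and this factor cannot be removed.

**The threshold.** Take $d=1$, $t_0=0$ and a small fixed error. Since $O(N)$ sequences always suffice, we have $L\asymp\log(eN)$ at the critical sample size. If $\mathcal I(\omega)=\infty$, the sample complexity has order $\omega^{-1}(\log N)$ for large $N$, which is polylogarithmic by (3). If $\mathcal I(\omega)<\infty$ and $\ell\ge\ell_0$, it has order $N$. Cases (c) and (d) give the other rows of the table in Section 1.

Some condition on $\ell$ is necessary in case (b). If $\sum_{k\ne0}w_k<1$, every spectral density in the class is bounded below, and truncation suffices.

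**The statistical value of early stopping.** For $\omega=x^\nu$, lowering $t_0$ raises the sample complexity like $(\ell\log(1/t_0))^{1/\nu}$, until $\log(1/t_0)$ reaches $\Lambda$ or the complexity reaches $N$. Thus the polynomial dependence on conditioning in (1) is avoidable, while a power of its logarithm is unavoidable under decay alone.

The same construction bounds the size of any generator.

**Corollary 1 (Model Size).** Fix an architecture and a sampler whose weights are stored in $B$ bits. Suppose that, for every admissible $(\Gamma,\Sigma)$, some choice of weights generates $P_{t_0}$ to within a sufficiently small constant in total variation. Then $B\gtrsim d^2+K(\Lambda_-)$, with $K$ evaluated at $n=1$.

## 6 Conclusion and Discussion

We have identified the quantity (4) that governs both score representation and sample complexity for Gaussian process data. When $t_0$ is polynomially small, it agrees with the truncation length of Fu et al. Without early stopping, it is controlled by how small the spectral density can become, and decay gives a polylogarithmic sample complexity for every $\ell$ exactly in the quasi-analytic regime.

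Our optimal estimator maximizes likelihood over a net. We do not claim that it is computationally efficient, or that score matching over transformers attains its rate. The hard instances in cases (b)–(d) are very ill-conditioned and lie outside the hypotheses of (1), so they limit its extensions without contradicting it. The lower-order term in the exponent at $\nu=1$ remains open.

## A Omitted Proofs in Section 3

The standard facts (G1)–(G5) are stated in Appendix D. We also use the identity

$$\sum_{j\ge1}\frac1{\omega^{-1}(\ell j)}=\sum_{j\ge1}\int_{\omega^{-1}(\ell j)}^\infty\frac{dx}{x^2}=\int_0^\infty\Big\lfloor\frac{\omega(x)}\ell\Big\rfloor\frac{dx}{x^2}.\tag{7}$$

### A.1 Proof of Lemma 1

**Part 1.** Theorem B of Nazarov et al. (2004) gives the following. Let $(M_j)$ be logarithmically convex with $M_0=1$ and $\sum_jM_{j-1}/M_j=\infty$, and let $b>0$. There are $C,m$ such that every $g\in C^\infty[0,1]$ with $\sup|g^{(j)}|\le M_j$ for all $j$ and $\sup|g|\ge b$ satisfies
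$$\sup|g|\le(C/|E|)^m\sup_E|g|$$
for every measurable $E\subset[0,1]$ of positive measure.

Let $\Gamma=T_N(f)$, $x_j=\omega^{-1}(\ell j)$ and $S=\sum_k\sqrt{w_k}<\infty$. If $|k|=ux_j$ with $u\ge1$, then $\omega(|k|)/\ell\ge ju^a$. Hence
$$|k|^j\sqrt{w_k}\le\big(x_j\,u\,e^{-u^a/2}\big)^j\le(Cx_j)^j.$$
The final bound also holds for $u<1$, so $\sup|f^{(j)}|\le S(Cx_j)^j$. By (3),
$$\prod_{i\le j}x_i\ge(j!/j^j)^{1/a}x_j^j\ge e^{-j/a}x_j^j.$$
Thus $g(x)=f(2\pi x)/S$ meets the hypotheses above with $b=1/S$ and $M_j=\prod_{i\le j}(C'x_i)$. The required series diverges by (7).

Since $\sup f\ge1$, the set $\{f\le u\}$ has normalized measure at most $Cu^{1/m}$. Take $u=(2CN)^{-m}$. For a unit vector $x$, the function $|\sum_jx_je^{ij\theta}|^2$ has mean one and is at most $N$. At least half of its mass therefore lies in $\{f>u\}$, and (2) gives $\lambda_{\min}(\Gamma)\ge u/2$.

**Part 2.** The row sums of $\Gamma$ are at most $1+2\int_0^\infty e^{-x^\nu/\ell}dx\le1+2\ell^{1/\nu}$.

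For the lower bound we use a Gaussian mixture, as in Narcowich and Ward (1991). Write $e^{-r^\nu}=\mathbb Ee^{-Vr^2}$, where $V$ is positive $\nu/2$-stable, with $V\equiv1$ if $\nu=2$. Then $\Gamma$ is the mean of the positive semidefinite matrices with entries $\exp(-V\ell^{-2/\nu}\|e_i-e_j\|^2)$. When $V\ge\ell^{2/\nu}$, their off-diagonal row sums are at most $2\sum_{k\ge1}e^{-k^2}<4/5$. Hence
$$\lambda_{\min}(\Gamma)\ge\tfrac15\,\mathbb P(V\ge\ell^{2/\nu}).$$
For $\nu<2$, the stable tail bound $\mathbb P(V\ge x)\gtrsim(1+x)^{-\nu/2}$ finishes the proof. For $\nu=2$ and $\ell\le1$, the probability is one. ∎

### A.2 Proof of Lemma 2

**Step 1: counting zeros.** The function $f$ is holomorphic and bounded by $e^{G(Y)}$ on the strip $|\operatorname{Im}z|<Y$. Put $\lambda=\pi/(2Y)$. The map $z\mapsto e^{\lambda z}$ sends this strip onto the right half-plane, so its Blaschke factors are
$$B_\alpha(z)=\frac{e^{\lambda z}-e^{\lambda\alpha}}{e^{\lambda z}+e^{\lambda\bar\alpha}}.$$
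For real $\theta$, direct calculation gives
$$-\log|B_\alpha(\theta)|=\operatorname{artanh}\psi_\alpha(\theta),\qquad \psi_\alpha(\theta)=\frac{\cos(\lambda\operatorname{Im}\alpha)}{\cosh(\lambda(\theta-\operatorname{Re}\alpha))}.$$
By Riesz factorization, there is a harmonic function $u\ge0$ on the strip such that

$$G(Y)-\log f(\theta)=u(\theta)+\sum_\alpha\operatorname{artanh}\psi_\alpha(\theta),\tag{8}$$

where $\alpha$ runs over the zeros in the strip with multiplicity.

When $\theta$ moves a distance $r$ along the real line, $u$ and each $\psi_\alpha$ change by a factor of at most $e^{\lambda r}$. For $u$, this is Harnack's inequality in the half-plane. Every real $\theta$ is within $\pi$ of a point $\theta_0$ with $f(\theta_0)\ge1$. Applying (8) at $\theta_0$ and using $\operatorname{artanh}\psi\ge\psi$, we obtain

$$u(\theta)+\sum_\alpha\psi_\alpha(\theta)\le e^{\lambda\pi}G(Y)=Z\qquad(\theta\in\mathbb R).\tag{9}$$

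Let $\alpha_1,\dots,\alpha_m$ be the zeros with $|\operatorname{Im}\alpha|\le Y/2$, listed modulo $2\pi$. Representatives with real part within $\pi$ of $\theta_0$ satisfy $\psi_{\alpha_j}(\theta_0)\ge e^{-\lambda\pi}/\sqrt2$. So (8) gives $m\le\sqrt2Z$.

**Step 2: dividing out the zeros.** Put $Q(z)=\prod_{j\le m}(e^{iz}-e^{i\alpha_j})$ and $F=f/Q$. Then $F$ is periodic, holomorphic for $|\operatorname{Im}z|<y$, and continuous up to the boundary. On $|\operatorname{Im}z|=y$, each factor of $Q$ has modulus at least $e^{-Y/2}-e^{-Y}\ge Y/6$. Shifting the contour gives

$$|\hat F_k|\le e^{G(y)}(6/Y)^me^{-|k|y}.\tag{10}$$

Now fix a real $\theta$ with $f(\theta)>0$, and choose the representatives $\alpha_j$ with real part within $\pi$ of $\theta$. Every other zero has $|\operatorname{Im}\alpha|>Y/2$ or $|\operatorname{Re}\alpha-\theta|\ge\pi$. For such a zero $\psi_\alpha(\theta)\le1/\sqrt2$, so $\operatorname{artanh}\psi_\alpha(\theta)\le2\psi_\alpha(\theta)$. By (8), (9) and $G(Y)\ge0$,
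$$f(\theta)\ge e^{-2Z}\prod_{j\le m}|B_{\alpha_j}(\theta)|.$$
The function $e^{iz}-e^{i\alpha_j}$ vanishes at $\alpha_j$ and is bounded by $2e$ on the strip of Step 1. By the Schwarz lemma, its modulus is at most $2e|B_{\alpha_j}(z)|$. Therefore

$$|F(\theta)|\ge e^{-2Z}(2e)^{-m}\ge e^{-5Z}.\tag{11}$$

By continuity, this holds for all real $\theta$.

**Step 3: truncating the quotient.** Let $F_R$ be the Fourier partial sum of $F$ of degree
$$R=\Big\lceil\frac{\log(1/\epsilon)+G(y)+5Z+(m+1)\log(6/Y)}{y}\Big\rceil.$$
Since $\sum_{|k|>R}e^{-|k|y}\le2e^{-Ry}/Y$, inequalities (10) and (11) give $|F-F_R|\le\epsilon|F|$. Hence $|f-QF_R|\le\epsilon f$. This inequality is preserved when $QF_R$ is replaced by the even part $g$ of its real part. The degree of $g$ is at most $R+m$, which obeys the stated bound because $m\le\sqrt2Z$. ∎

### A.3 Proof of Proposition 1

Put $\epsilon=(nNd)^{-1/2}/20$, so that $\log(1/\epsilon)\le3L$. It suffices to find a banded $\bar\Gamma\succ0$ with

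$$\pm(\bar\Gamma-\Gamma)\preceq\epsilon(\Gamma+t_0I).\tag{12}$$

Indeed, (12) gives $\pm(\bar\Gamma-\Gamma)\otimes\Sigma\preceq2\epsilon(\Gamma\otimes\Sigma+sI)$. The norm in the proposition is then at most $2\epsilon\sqrt{Nd}$, as required.

Every $\Gamma$ in our classes is positive definite, by (2) or Lemma 1. Thus $\bar\Gamma=\Gamma$ works with $J=N-1$. We compare this choice with two others.

**Truncation.** Delete all lags larger than $J$ and add $Nw_{J+1}I$. Bounding row sums gives $0\preceq\bar\Gamma-\Gamma\preceq2Nw_{J+1}I$. By (3), condition (12) holds with
$$J\lesssim\omega^{-1}\big(\ell[L+\log(1/\mu)]\big)$$
for any $\mu\in(0,1]$ such that $\mu\le\lambda_{\min}(\Gamma)+t_0$. When $t_0>0$ we may take $\mu=t_0$. In cases (a) and (e), Lemma 1 allows $\log(1/\mu)\lesssim L$. This settles cases (a), (b) and (e).

**Relative approximation.** In cases (c) and (d), it remains to achieve $J\lesssim\omega^{-1}(\ell[L+\Lambda_+])$. We take $\bar\Gamma=T_N(g)$ with $g$ from Lemma 2. This matrix is positive definite and satisfies (12), by (2).

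In case (d), take $Y=y=1/(\ell+1)$ and $G(Y)=\log(1+2\ell(\ell+1))$. Then
$$J\lesssim\ell L+\ell\log^2(2\ell)\,e^{\pi^2\ell/2}\lesssim\ell(L+\Lambda_+).$$

In case (c), put $\nu'=\nu/(\nu-1)$ and $\Lambda=\Lambda_+$. We have $\sup_{x\ge0}(2xv-x^\nu/\ell)\le(2v)^{\nu'}\Lambda$, so $G(v)=1+(2v)^{\nu'}\Lambda$ is valid for $v\ge1$. Take $Y=1$ and $y=\max\{1,(L/\Lambda)^{1/\nu'}\}$. Then $Z\lesssim\Lambda$ and $G(y)\lesssim\Lambda+L$. Since $\Lambda=(\ell\Lambda)^{1/\nu}$,
$$J\lesssim\Lambda+L/y\le(\ell\Lambda)^{1/\nu}+(\ell L)^{1/\nu}.\qquad∎$$

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 3

Let $U,U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. It suffices to find a constant $\eta$ and, for all large $\ell$, a symmetric random variable $X$ independent of $U$ with

$$|\mathbb Ee^{ikX}|\le C_1w_k,\qquad\mathbb P(|X|\ge\pi-3\eta)\le C_1e^{-c\Lambda_-}.\tag{13}$$

To see this, let $f/(2\pi)$ be the density of $X+\eta U$ modulo $2\pi$. Then
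$$f(\theta)=\frac\pi\eta\,\mathbb P\big(X\in\theta+[-\eta,\eta]+2\pi\mathbb Z\big),\qquad\hat f_k=\operatorname{sinc}(\eta k)\,\mathbb Ee^{ikX}.$$
The first formula gives both pointwise bounds for small $c_0$ and large $\ell$. For $|k|\ge2C_1/\eta$, the second gives $|\hat f_k|\le w_k/2$. For the finitely many other $k\ne0$, we have $|\hat f_k|\le|\operatorname{sinc}(\eta k)|\le1-2c_0$ if $c_0$ is small. This is at most $(1-c_0)w_k$ for large $\ell$, since $w_k\to1$.

We now verify (13), taking $\eta=1/2$ in cases (b) and (c).

**Case (b).** Following Ingham (1934), put $X=\sum_ja_jU_j$ with $a_j=e/\omega^{-1}(\ell j)$. For $j\le\omega(|k|)/\ell$, we have $|\operatorname{sinc}(a_jk)|\le1/e$. Hence $|\mathbb Ee^{ikX}|\le e\,w_k$. Choose $\ell_0\ge e\,\mathcal I(\omega)$, which exceeds $\omega(1)$. Then (7) gives $|X|\le e\,\mathcal I(\omega)/\ell\le1$, so the probability in (13) is zero.

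**Case (c).** For $\nu=2$, take $X\sim\mathsf N(0,2/\ell)$. For $\nu<2$, use the series of case (b), which converges almost surely because $\sum_ja_j^2<\infty$. Put $j_0=\lfloor c'\Lambda_-\rfloor$, and note that $\ell^{1/\nu}=\Lambda_-^{1-1/\nu}$. For small $c'$ and large $\ell$,
$$\sum_{j\le j_0}a_j\le C\ell^{-1/\nu}j_0^{1-1/\nu}\le\frac12,\qquad\sum_{j>j_0}a_j^2\lesssim\ell^{-2/\nu}j_0^{1-2/\nu}\lesssim\frac1{\Lambda_-}.$$
Hoeffding's inequality gives $\mathbb P(|X|\ge1)\le2e^{-c\Lambda_-}$.

**Case (d).** Choose $\beta\in(0,\pi/2)$ and $\eta\in(0,1/2]$ with $\beta(\pi-3\eta)\ge b_-$. Let $X=V/\ell$, where $V$ has density proportional to $\exp(-\cosh\beta x)$. At $x+iv$, this function has modulus $\exp(-\cosh(\beta x)\cos(\beta v))$. Since $\cos\beta>0$, we may shift the contour to $v=\pm1$ and obtain $|\mathbb Ee^{ikX}|\le C_1e^{-|k|/\ell}$. Also $\mathbb P(|V|\ge x)\le C_1\exp(-e^{\beta x}/4)$. Taking $x=\ell(\pi-3\eta)$ proves (13). ∎

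### B.2 Proof of Proposition 2

Since $N\ge K(\Lambda_-)\ge4$, we have $(nNd)^{-1/4}\le e^{-L/8}$.

#### B.2.1 Cases (a)–(d)

**Step 1: the center.** If Lemma 3 applies, take $f,\eta,c_0$ from it and put $D=\min\{c_0\Lambda_-,\log(1/t_0)\}$. Otherwise we are in case (a), or in case (c) or (d) with $\ell<\ell_0$, so $\Lambda_-\lesssim1$. We then take $f\equiv1$, $\eta=c_0=1/2$ and $D=0$. In both situations, (3) gives
$$K':=\min\{N,\omega^{-1}(\ell[D+L/8])\}\gtrsim K(\Lambda_-).$$
For a small constant $c_1$ fixed in Step 2, put
$$J=\lfloor c_1K'\rfloor,\qquad\delta=e^{-\min\{D,J\}},\qquad f_*=(1-\delta)f+\delta,\qquad\Gamma_*=T_N(f_*).$$
If $c$ is small enough, then $J\ge1$ and $J\gtrsim K(\Lambda_-)$. Write $\Omega_r=\{\theta:|\theta-\pi|\le r\eta\}$ for $r=1,2$. We have $t_0\le\delta\le f_*\le\pi/\eta$ everywhere, and $f_*\le2\delta$ on $\Omega_2$. In particular $\Gamma_*\succeq\delta I\succeq t_0I$. We claim that

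$$\delta e^{-L/8}\le w_J.\tag{14}$$

If $D\le J$, this follows from $J\le K'$. If $D>J$, it suffices to show $\omega(J)\le\ell J$:

- In case (b), $\omega(J)/J\le\int_J^\infty\omega(x)x^{-2}dx\le\ell$.
- In case (c), $J<D\le\ell^{1/(\nu-1)}$.
- In case (d), $\ell\ge1$.

**Step 2: a polynomial window.** Let $x_0$ be the midpoint of $\cos^2\eta$ and $\cos^2(\eta/2)$. The function
$$q(\theta)=\mathbb P\big({\rm Bin}(m,\sin^2(\theta/2))\ge mx_0\big)$$
is a cosine polynomial of degree at most $m$ with values in $[0,1]$. By Hoeffding's inequality, some $m\le C_\eta J$ makes $q\ge1/2$ on $\Omega_1$ and $q\le e^{-J}\eta/\pi$ outside $\Omega_2$. Thus $f_*q^2\le2\delta$ everywhere. We fix $c_1$ so that $J+2m\le N/4$.

**Step 3: the subspace.** We use a trace argument in the style of Landau (1967). Consider the quadratic form $h\mapsto\frac1{2\pi}\int_{\Omega_1}h^2$ on the span of the orthonormal functions $\sqrt2\cos k\theta$, $1\le k\le J$. Its eigenvalues lie in $[0,1]$. Its diagonal entries are
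$$\frac\eta\pi\big(1+\operatorname{sinc}(2k\eta)\big)\ge\frac{3\eta}{4\pi}.$$
So at least $\eta J/(2\pi)$ eigenvalues are at least $\eta/(4\pi)$. Let $W$ be the span of their eigenvectors, and let $\mathcal W=\{T_N(h):h\in W\}$. Since $J<N$, we have $\dim\mathcal W\ge\eta J/(2\pi)$.

**Step 4: the ball lies in the class.** Put $N'=N-2m$. Let $E$ be the $N\times N'$ matrix of multiplication by $e^{im\theta}q(\theta)$, acting on polynomials in $e^{i\theta}$ of degree less than $N'$. By (2), $E^\top T_N(g)E=T_{N'}(gq^2)$ for every real even $g$. In particular $\|\Gamma_*^{1/2}E\|_{\rm op}^2\le2\delta$, and therefore
$$\|T_{N'}(hq^2)\|_{\rm F}\le2\delta\,\|T_N(h)\|_{\Gamma_*}.$$
For $h\in W$, the degree of $hq^2$ is at most $J+2m$. Each of its Fourier coefficients thus occurs at least $N/2$ times in $T_{N'}(hq^2)$. Hence
$$\|T_{N'}(hq^2)\|_{\rm F}^2\ge\frac N2\|hq^2\|_2^2\ge\frac{\eta N}{128\pi}\|h\|_2^2.$$
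Together, these give $\|h\|_2\le C\delta N^{-1/2}\|T_N(h)\|_{\Gamma_*}$.

Suppose now that $H=T_N(h)$ satisfies (5). If $c$ is small enough, then
$$\sup|h|\le\sqrt{2J}\,\|h\|_2\le Cc\,\delta\le\delta,$$
so $f_*+h\ge0$. Moreover, for $1\le|k|\le J$, inequality (14) gives
$$|\hat h_k|\le\|h\|_2\le Cc\,\delta\,(nNd)^{-1/4}\le c_0w_J\le c_0w_k.$$
All other coefficients of $h$ vanish. The function $f_*$ has mean one, and its other coefficients are bounded by $(1-c_0)w_k$. Thus $\Gamma_*+H\in\mathcal G(\omega,\ell)$.

#### B.2.2 Case (e)

Put $J=\lfloor\min\{N/2,(\ell L/80)^{1/\nu}\}\rfloor$ and $x=J^\nu/\ell$. For small $c$, we have $J\gtrsim K(0)$ and $1\le J\le x\le L/80$. Define $\varphi(0)=0$ and
$$\varphi(k)^2=4k^2+1+\xi_k\qquad(k\ge1),$$
where $|\xi_k|\le1/(4J)$ for $k\le J$ and $\xi_k=0$ otherwise. Then $\varphi$ is increasing and $2k\le\varphi(k)\le3k$. If $\sum_iz_i=0$, then
$$\sum_{i,j}z_iz_j\varphi(|i-j|)^2\le-8\Big(\sum_iiz_i\Big)^2-\|z\|^2+\tfrac12\|z\|^2\le-\tfrac12\|z\|^2.$$
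By Schoenberg (1935), this strict negativity means that the numbers $\varphi(|i-j|)$ are the distances between $N$ affinely independent Euclidean points. Such points lie on a sphere. So every choice of $\xi$ gives a matrix in $\mathcal A(\nu,\ell)$.

Let $\Gamma_*$ correspond to $\xi=0$. Its entries at lag $k$ are at most $e^{-2k}$, so $\frac12I\preceq\Gamma_*\preceq\frac32I$. For $k\le J$, the correlation $\gamma_k=\exp(-\varphi(k)^\nu/\ell)$ satisfies
$$\Big|\frac{\partial\gamma_k}{\partial\xi_k}\Big|=\frac\nu{2\ell}\varphi(k)^{\nu-2}\gamma_k\ge\frac{e^{-9x}}{6J}.$$
These $J$ correlations can therefore be shifted independently by any amounts up to
$$\frac{e^{-9x}}{24J^2}\ge\frac{e^{-10x}}{24}\ge\frac{e^{-L/8}}{24}.$$
Let $\mathcal W$ consist of the symmetric Toeplitz matrices supported on lags $1,\dots,J$. Each such lag occupies at least $N$ entries. Under (5), every entry of $H$ is thus at most $\frac32N^{-1/2}\|H\|_{\Gamma_*}\le\frac32c\,e^{-L/8}$ in absolute value. Taking $c\le1/36$ completes the proof. ∎

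### B.3 Proof of Theorem 1

**Upper bound.** Take $\bar\Phi=\bar\Gamma\otimes\Sigma$ from Proposition 1. It uses the $J+1$ patterns $\mathbf 1\{|i-j|=m\}$, $0\le m\le J$. By (G1), $\|\Gamma\otimes\Sigma-\bar\Phi\|_{\bar\Phi+sI}\le1/(9\sqrt n)$. Then (G3) and (G5) give (6).

**Lower bound.** Since $M^*\ge1$, we may assume that Proposition 2 applies. Suppose $M<\dim\mathcal W$. Some nonzero $H\in\mathcal W$ is orthogonal to every $A_m$ in the inner product of $\|\cdot\|_{\Gamma_*}$. Choose its sign so that $\langle H,\Gamma_*\rangle_{\Gamma_*}\ge0$. Scale it so that $r:=\sqrt d\,\|H\|_{\Gamma_*}=201/\sqrt n$. For $n$ larger than a constant, (5) holds.

Let the true covariance be $\Phi=(\Gamma_*+H)\otimes I_d$. For any value matrices, $\bar\Phi$ is orthogonal to $H\otimes I$, so
$$\langle\Phi-\bar\Phi,H\otimes I\rangle_{\Gamma_*\otimes I}\ge r^2,\qquad\text{and hence}\qquad\|\Phi-\bar\Phi\|_{\Gamma_*\otimes I}\ge r.$$
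Since $\Phi+sI\preceq4\,\Gamma_*\otimes I$, facts (G1) and (G2) show that the two laws at time $t_0$ are at least $r/400$ apart in total variation. By (G5) and Pinsker's inequality, the integral in (6) is at least $4(r/400)^2>1/n$. Therefore $M^*\ge\dim\mathcal W$. ∎

## C Omitted Proofs in Section 5

### C.1 The Lower Bound in Theorem 2, and Corollary 1

Let $\Phi_*\succeq t_0I$ be positive definite, let $\mathcal H$ be a $p$-dimensional space of symmetric matrices, and let $r\le1/4$. Suppose that $\Phi_*+X$ is an admissible covariance whenever $X\in\mathcal H$ and $\|X\|_{\Phi_*}\le r$. By a volume comparison, a maximal $r/4$-separated subset of this ball containing $0$ has at least $4^p$ points. Since $\Phi_*+X+sI\preceq4\Phi_*$, facts (G1) and (G2) show that the corresponding laws at time $t_0$ are pairwise at least $r/1600$ apart.

We use the following case of Theorem 2.5 in Tsybakov (2009). If $k\ge3$ and ${\rm KL}(Q_j\|Q_0)\le(\log k)/32$ for $j=1,\dots,k$, then every test among $Q_0,\dots,Q_k$ has worst-case error probability at least $2/5$.

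Take $r=c\sqrt{p/n}$, with $p\le n$ and $c\le1/4$. By (G3), the $n$-sample divergences from the center are at most $nr^2/2\le p/32$. Also $k\ge4^p-1\ge3^p$. Hence $\mathfrak R\gtrsim\sqrt{p/n}$. We apply this twice.

- **Spatial directions.** Take $\Phi_*=I$ and $\mathcal H\subset\{I_N\otimes S:S=S^\top\}$, with $p=\min\{n,d(d+1)/2\}$. The ball is admissible because $\|S\|_{\rm F}\le1/4$ on it.
- **Temporal directions.** If $K(\Lambda_-)\ge1/c$, take $\Phi_*=\Gamma_*\otimes I_d$ and $\mathcal H\subset\mathcal W\otimes I_d$, with $p=\min\{n,\dim\mathcal W\}$. Since $p\le\min\{n,N\}$, we have $\sqrt{p/n}\le\min\{1,(Nd/n)^{1/4}\}$. So (5) holds on the ball.

If $K(\Lambda_-)<1/c$, the spatial bound alone suffices. This proves the lower bound in Theorem 2.

For Corollary 1, apply Proposition 2 with $n=1$, and use the same packings with radius $r=c$ and the full dimension $p$ of each space. An error below $c/3200$ requires different weights for different points. Thus $2^B\ge4^p$. ∎

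### C.2 The Upper Bound in Theorem 2

Add independent $\mathsf N(0,sI)$ noise to each sequence. The samples then have covariance $\Phi^*=\Gamma\otimes\Sigma+sI$, and it suffices to estimate $\mathsf N(0,\Phi^*)$. With $J$ from Proposition 1, let
$$\mathcal M=\big\{T\otimes S+sI:\ T\succ0\text{ symmetric Toeplitz of bandwidth }J,\ \ \tfrac12I\preceq S\preceq2I\big\}.$$
Put $p=J+1+d^2$, $\zeta=\sqrt{p/n}$ and $A=\max\{5,48/c_2\}$, with $c_2$ from (G4). We may assume $\zeta\le1/A$, since otherwise the bound is trivial.

Let $\mathcal N$ be a maximal $\zeta$-separated subset of $\mathcal M$ in the metric $\rho$ of (G4). The estimator $\hat\Phi$ maximizes the Gaussian likelihood over $\mathcal N$. By Proposition 1, $\Phi^*$ is within distance $n^{-1/2}\le\zeta$ of $\mathcal M$. So some $\Phi_1=T_1\otimes S_1+sI\in\mathcal N$ satisfies $\rho(\Phi^*,\Phi_1)\le2\zeta$.

**Step 1: for $u\ge1$, at most $e^{18pu}$ net points lie within distance $r=u\zeta$ of $\Phi_1$.**

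Let $\Phi\ne\Phi'$ be two such points. Then $\|\Phi-\Phi_1\|_{\Phi_1}\le re^r$. The eigenvalues of $\Phi^{-1}\Phi'$ are at least $e^{-2r}$, and $\Phi_1\preceq e^r\Phi$. Hence
$$\zeta\le\rho(\Phi,\Phi')\le e^{2r}\|\Phi-\Phi'\|_\Phi\le e^{3r}\|\Phi-\Phi'\|_{\Phi_1}.$$

By (G1), the norm $\|\cdot\|_{\Phi_1}$ is within a factor $2$ of $\|\cdot\|_{(T_1+sI)\otimes I}$. The latter is the tensor product of Euclidean norms on the banded symmetric Toeplitz matrices and on the symmetric $d\times d$ matrices. These two spaces have total dimension at most $p$.

The differences $\Phi-\Phi_1$ have tensor rank at most two. After division by $2re^r$, they lie in the unit ball and are $\tau$-separated, where $\tau=1/(4ue^{4r})$.

We count them as in Candès and Plan (2011). By the singular value decomposition, each equals $a_1\otimes b_1+a_2\otimes b_2$ with all four factors in unit balls. Rounding the factors to $\tau/10$-nets of those balls moves the tensor by less than $\tau/2$. So the number of points is at most
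$$(30/\tau)^{2p}=(120\,u\,e^{4r})^{2p}\le e^{18pu},$$
where we used $r\le u$.

**Step 2: the likelihood under $\Phi_1$.** Let $\mathbb P_1$ denote probability when the samples have covariance $\Phi_1$. Let $u\ge A$ and $\rho(\Phi,\Phi_1)\ge u\zeta$. Apply Markov's inequality to the square root of the likelihood ratio. By (G4), the $\mathbb P_1$-probability that $\Phi$ has likelihood at least that of $\Phi_1$ is at most
$$\exp\big(-c_2n\min\{u^2\zeta^2,u\zeta\}\big)\le e^{-c_2Apu}\le e^{-48pu}.$$
Summing over dyadic shells with Step 1 gives
$$\mathbb P_1\big(\rho(\hat\Phi,\Phi_1)\ge u\zeta\big)\le\sum_{j\ge0}e^{(36-48)p2^ju}\le2e^{-12pu}.$$
The same sum shows that almost surely only finitely many net points do as well as $\Phi_1$. Hence the maximizer exists.

**Step 3: change of measure.** Let $1+y_i$ be the eigenvalues of $\Phi_1^{-1}\Phi^*$. Then $\sum_iy_i^2\le(2\zeta e^{2\zeta})^2\le9\zeta^2\le1/2$. By (G4), the likelihood ratio of the true $n$-sample law to $\mathbb P_1$ has second moment
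$$\prod_i(1-y_i^2)^{-n/2}\le e^{9p}.$$
By Cauchy–Schwarz, the true probability of the event in Step 2 is at most $(2e^{9p-12pu})^{1/2}\le2e^{-u}$. Integrating over $u\ge A$ gives $\mathbb E\,\rho(\hat\Phi,\Phi^*)\le(A+4)\zeta$. Since total variation is at most $5\rho$, the risk is $O(\sqrt{(d^2+J+1)/n})$. ∎

## D Supporting Technical Results

Here $A$ and $B$ are positive definite, and $\lambda_i$ are the eigenvalues of $A^{-1}B$.

**(G1)** If $A\preceq bB$, then $\|X\|_B\le b\|X\|_A$. This holds because $\|B^{-1/2}A^{1/2}\|_{\rm op}^2\le b$.

**(G2)** By Theorem 1.1 of Devroye et al. (2018),
$$\tfrac1{100}\min\{1,\|B-A\|_A\}\le{\rm TV}(\mathsf N(0,A),\mathsf N(0,B))\le\tfrac32\min\{1,\|B-A\|_A\}.$$

**(G3)** If $\|B-A\|_A\le1/2$, then
$${\rm KL}(\mathsf N(0,B)\,\|\,\mathsf N(0,A))=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac12\|B-A\|_A^2.$$

**(G4)** The function $\rho=\rho(A,B)=(\sum_i\log^2\lambda_i)^{1/2}$ is a metric (Bhatia, 2007, Chapter 6). We have $\|B-A\|_A\le\rho e^\rho$, so (G2) gives ${\rm TV}\le5\rho$. For the Gaussian densities $p_A$ and $p_B$, simultaneous diagonalization gives
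$$\int\sqrt{p_Ap_B}=\prod_i\cosh\big(\tfrac12\log\lambda_i\big)^{-1/2}\le e^{-c_2\min\{\rho^2,\rho\}}$$
for an absolute constant $c_2>0$. The inequality uses $\log\cosh(x/2)\gtrsim x^2/\max\{1,|x|\}$ and $|\log\lambda_i|\le\rho$. If all $\lambda_i<2$, the same diagonalization gives
$$\int\frac{p_B^2}{p_A}=\prod_i\big(1-(\lambda_i-1)^2\big)^{-1/2}.$$

**(G5)** Let $P_t$ and $\bar P_t$ be nondegenerate Gaussian laws evolving under the forward process. The relative de Bruijn identity states that
$$\frac d{dt}{\rm KL}(P_t\|\bar P_t)=-\tfrac12\mathbb E_{P_t}\|\nabla\log p_t-\nabla\log\bar p_t\|^2.$$
The divergence tends to zero as $t\to\infty$. Hence, with $\bar P_0=\mathsf N(0,\bar\Phi)$, the integral in (6) equals $2\,{\rm KL}(P_{t_0}\|\bar P_{t_0})$.
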